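# Optimal Regulation of Networks of Net-Debtor Banks That Choose Their Own Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the problem of jointly regulating all banks in a debt network of arbitrary shape, when banks choose the states in which their investments pay. We assume that each bank's total debt exceeds its interbank claims and could be covered by investing safely, that payments clear at the best equilibrium, and that bankruptcy costs lie in a class that includes fixed costs with partial recovery. Each bank then has an index, determined by the network and the bankruptcy costs alone. In every finite-state complete market, efficiency requires a bank to be solvent when the price of funds is below its index and to default when it is above. Barring ties, charging each bank its index times its own expected shortfall yields the first best after three rounds of deleting dominated strategies. No other rates work in all such markets. With only a safe asset, identically distributed all-or-nothing risky assets, and fixed bankruptcy costs, the same index gives the reserve requirements that do best against banks' worst equilibrium choice of correlation. For piecewise linear recoveries these requirements can be computed in polynomial time, whereas the regulator's problem is NP-hard if returns are exogenously independent.

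## 1 Introduction

Making one bank safer protects its creditors, and so changes how safe they need to be. A regulator therefore cannot decide on banks one by one. It has to decide, for the whole network at once, which banks should survive which events, and then give shareholders a reason to invest accordingly.

Jackson and Pernoud (2025) pose this problem in a model of interbank debt with bankruptcy costs. For core-periphery networks they show that the answer depends delicately on the correlation of investments, and that identical banks may have to be treated differently. For general networks they give a test for regulating one bank with the others held fixed, and observe that the joint problem calls for comparing all subsets of banks. They also show that banks want to match their counterparties' risks, but their analysis of regulation holds correlation fixed.

We let banks choose both the amount of risk and the states in which it falls. This larger problem has an exact and simple solution. We assume throughout that each bank's total debt, deposits included, exceeds its claims on other banks, and that payments clear at the best equilibrium. Bankruptcy costs belong to a class that includes fixed costs with full, partial or zero recovery. Nothing else is assumed about who owes what to whom.

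The paper has three main results.

First, keeping one bank solvent is complementary to keeping another solvent, even though losses travel through cycles of partially paying defaulters. It follows that each bank has a *solvency index*: the highest price of funds at which it belongs to an optimal set of survivors. The index does not depend on the asset market.

Second, the index solves the regulator's problem. Suppose that banks trade in a complete market whose cheapest states have positive probability, and that each could cover its debts by investing safely. Then efficient defaults occur in order of the index. If each bank pays its index times its own expected shortfall, the first best is an equilibrium. Unless a price ties with an index, it is the only outcome that survives iterated strict dominance. The same rates work in all of these markets, and no others do.

Finally, we return to the assets and instrument of Jackson and Pernoud: a safe asset, all-or-nothing risky assets, and reserve requirements. With fixed bankruptcy costs and the same condition on capital, the index identifies the requirements that maximize welfare in the worst equilibrium of the banks' correlation game. If returns are instead independent, finding optimal requirements is NP-hard. It is banks' freedom to correlate that makes the problem tractable.

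The solution gives no general support to surcharges for interconnectedness. If fixed bankruptcy costs are proportional to net debts, all banks have the same index, however central some of them are. With fixed costs and no recovery, larger interbank exposures at given net debts make the optimal rates more alike.

**Related Literature:** Clearing follows Eisenberg and Noe (2001) and Rogers and Veraart (2013). Work on targeting in these models mostly takes portfolios as given. Demange (2018) derives a threat index for marginal cash injections without bankruptcy costs. With such costs, several bailout problems are NP-hard (Egressy and Wattenhofer 2021; Jackson and Pernoud 2024). Dasaratha, Venkatesh and Vohra (2026) obtain an index policy that is asymptotically optimal in large stochastic block networks of equity holdings, and their rescued sets need not be nested. Donaldson, Piacentino and Yu (2026) design networks that implement a fixed priority order, which is in general only approximately efficient when banks differ. Our index is exact on a given finite network, and portfolios are endogenous.

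Taxing expected shortfalls is proposed by Acharya, Pedersen, Philippon and Richardson (2017), who model the systemic externality in reduced form. Ararat and Feinstein (2025) allocate a systemic risk measure through a game among banks. Basak and Shapiro (2001) show that a single investor under a value-at-risk constraint leaves the most expensive states uninsured. Banerjee and Feinstein (2020) motivate comonotone bank portfolios by a common pricing kernel, and show that payments are submodular in endowments when there are no bankruptcy costs. Our submodularity concerns a different object, the cost of a set of survivors, and allows for those costs. In an information design problem, Huang (2021) also finds that larger exposures call for less discrimination among banks.

The passage from a submodular function to a nested family of minimizers is classical (Topkis 1978; Fujishige 1980). We locate the breakpoints by the method of Eisner and Severance (1976), and our result on dispersion parallels the Lorenz property in Dutta and Ray (1989). What is new is that network regulation has this structure, and that the breakpoints are the rates that decentralize the optimum.

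## 2 A Model of Debts and Portfolios

### 2.1 The Network

The banks are $N=\{1,\dots,n\}$, and node $0$ represents outside creditors. Bank $j$ owes $D_{ij}\ge0$ to $i$, with $D_{jj}=0$. Total debt, interbank assets and *net debt* are
$$D_i^L=\sum_{j\in N\cup\{0\}}D_{ji},\qquad D_i^A=\sum_{j\in N}D_{ij},\qquad d_i=D_i^L-D_i^A .$$
We write $d(S)=\sum_{i\in S}d_i$, and likewise $\chi(S)$ for the costs introduced below.

**Assumption 1.** Every bank is a net debtor: $d_i>0$.

A bank may be a large net lender to other banks. The assumption says only that some of its outside investments are financed by debt. It holds in the core-periphery networks of Jackson and Pernoud (2025) once peripheral banks are folded into their core bank's bankruptcy cost, as they are there.

### 2.2 Bankruptcies and Payments

A bank with total assets $z<D_i^L$ defaults. It pays $\rho_i(z)$, shared pro rata among its creditors, and society bears a cost $\beta_i(z)$.

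**Assumption 2.** Each $\rho_i:[0,\infty)\to[0,\infty)$ is convex, nondecreasing and 1-Lipschitz, with $\rho_i(0)=0$. Each $\beta_i$ is nondecreasing. There are constants $\chi_i>0$ and a common $\gamma\ge0$ such that
$$\beta_i(z)=\chi_i+\gamma\,[z-\rho_i(z)]\qquad\text{for }0\le z\le D_i^A .$$

Jackson and Pernoud use $\beta_i(z)=\chi+az$ and $\rho_i(z)=((1-a)z-\chi)^+$. For $\chi>0$, this is covered if $a=0$ (take $\gamma=0$) or if $\chi\ge(1-a)D_i^A$ for all $i$ (take $\gamma=a$). Proportional costs with an additional external cost of failure are also covered: take $\rho_i(z)=(1-a_i)z$, $\beta_i(z)=\chi_i+a_iz$ and $\gamma=1$. We speak of *fixed costs* when $\beta_i\equiv\chi_i$ and of *no recovery* when $\rho_i\equiv0$.

Let $\Pi_{ij}=D_{ij}/D_j^L$ for $i,j\in N$. Given realized outside assets $x\in\mathbb R^n_+$, total payments $p$ solve
$$p_i=\begin{cases}D_i^L&\text{if }z_i\ge D_i^L,\\ \rho_i(z_i)&\text{otherwise,}\end{cases}\qquad\text{where } z_i=x_i+(\Pi p)_i. \tag{1}$$
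We select the greatest solution, $p(x)$. Equity is $(z_i-D_i^L)^+$, and $b(x)$ denotes the sum of $\beta_i(z_i)$ over defaulting banks.

Let $p(x;G)$ be the greatest solution when the banks in $G$ pay in full regardless of their assets. Bank $i$'s *need* is
$$s_i=D_i^L-\big(\Pi\,p(x;\{i\})\big)_i\ \in[d_i,D_i^L].$$
It depends on the other banks' outside assets but not on $x_i$.

**Lemma 1.** *Bank $i$ is solvent if and only if $x_i\ge s_i$, and its equity is $(x_i-s_i)^+$.*

Thus the *shortfall* $(s_i-x_i)^+$ is the smallest injection into Bank $i$ that would make it solvent. All proofs are in the appendix.

### 2.3 Investments, Welfare, and Regulation

We normalize the safe gross return to one. A *complete market* is a probability space with an integrable pricing kernel $\xi\ge1$ such that $\Pr(\xi=1)>0$. With finitely many states, this only scales positive prices so that the lowest is one. We call $\xi$ the *price of funds*.

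Bank $i$ has $w_i$ to invest. It can choose any random payoff $x_i\ge0$ with
$$\mathbb E[\xi x_i]\le W_i:=w_i\,\mathbb E[\xi].$$
It thereby chooses both its risk and its correlation with other banks.

**Assumption 3.** Each bank could cover its debts by investing safely: $w_i\ge D_i^L$.

Jackson and Pernoud (2025, Sections 4.1 and 5.3) make the same assumption for general networks.

As in their paper, everyone is risk neutral and welfare is $\mathbb E[\sum_ix_i-b(x)]$. A profile of portfolios is *efficient* if it maximizes welfare subject only to the budgets. Welfare can be written as
$$\sum_i\mathbb E[\xi x_i]-\mathbb E\Big[(\xi-1)\sum_ix_i+b(x)\Big].\tag{2}$$
So $\xi-1$ is the expected return that society gives up to have a unit of funds in a given state.

A *shortfall levy* with rates $\tau_i\ge0$ charges Bank $i$'s shareholders $\tau_i$ times its expected shortfall. The charge is a transfer, paid when portfolios are chosen. Banks choose simultaneously, and Bank $i$'s payoff is
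$$\mathbb E\big[(x_i-s_i)^+\big]-\tau_i\,\mathbb E\big[(s_i-x_i)^+\big].\tag{3}$$
Equilibrium means Nash equilibrium in pure strategies. A round of deletion removes each portfolio that some feasible portfolio strictly beats against all remaining profiles of the other banks.

## 3 A Motivating Example

**Example 1.** Two banks each owe $1$ to depositors and $D$ to each other. There is no recovery, and costs are fixed at $\chi_1=2$ and $\chi_2=6$. Consider a state in which the price of funds is $v$. A bank needs $1$ to survive if its counterparty survives, and $1+D$ otherwise. The social loss in (2) is then:

| Survivors | Neither | Bank 1 | Bank 2 | Both |
|---|---|---|---|---|
| Loss | $8$ | $(v-1)(1+D)+6$ | $(v-1)(1+D)+2$ | $2(v-1)$ |

When $D=2$ and $v=4$, the losses are $8$, $15$, $11$ and $6$. Neither bank is worth protecting alone, yet protecting both is optimal. A regulator who starts from two defaults and tests one bank at a time stops at the wrong answer.

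Now let $v$ vary. If $D<1/2$, Bank 1 should survive up to the price $1+2/(1-D)$, and Bank 2 up to the price $1+6/(1+D)$. These thresholds are $3$ and $7$ when $D=0$. They approach each other as $D$ grows, and both equal $5$ once $D\ge1/2$. We now show that such thresholds exist in general, and that they are the right rates for the levy.

## 4 A Solvency Index and Optimal Regulation

Assumptions 1 and 2 are maintained in Sections 4 and 5.

### 4.1 The Cost of Keeping a Set of Banks Solvent

Suppose that the banks in $S$ pay in full and the others have no outside assets. Payments are then the unique solution $p^S$ of
$$p_i=D_i^L\quad(i\in S),\qquad p_i=\rho_i\big((\Pi p)_i\big)\quad(i\notin S).\tag{4}$$
Let $z^S=\Pi p^S$. Define *reserves* by $y_i(S)=D_i^L-z_i^S$ for $i\in S$ and $y_i(S)=0$ otherwise. Set
$$Y(S)=\sum_iy_i(S),\qquad B(S)=\sum_{i\notin S}\beta_i(z_i^S),\qquad C_v(S)=(v-1)Y(S)+B(S).$$

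**Lemma 2.**

*(a) If $S$ is the set of solvent banks at $x$, then $\sum_ix_i\ge Y(S)$ and $b(x)\ge B(S)$.*

*(b) Let $G\subseteq S$ and let $x_j=0$ for all $j\notin S$. Then $p(x;G)\le p^S$, with equality if $x_j\ge y_j(S)$ for all $j\in S\setminus G$. In particular, at $x=y(S)$ the solvent set is $S$ and $b(x)=B(S)$.*

Egressy and Wattenhofer (2021, Lemma 4) make a similar all-or-nothing observation about bailouts. By Lemma 2, the smallest possible loss at price $v$ is $\ell(v)=\min_SC_v(S)$.

A set function $f$ is *submodular* if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S$ and $T$.

**Proposition 1.** *The functions $Y$ and $B$ are submodular. Hence so is $C_v$ for every $v\ge1$.*

With fixed costs and no recovery, $C_v$ is a cut function:
$$C_v(S)=(v-1)\Big[d(S)+\sum_{i\in S,\,j\in N\setminus S}D_{ij}\Big]+\chi(N\setminus S).\tag{5}$$
With partial recovery, a loss can circulate among defaulters before it is absorbed. The proof shows that any failure of submodularity at one bank is offset elsewhere in the network.

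The intuition is that survivors hold no spare funds. Each extra unit repaid to a survivor saves a full unit of reserves, however many of its debtors are already paying. Protecting a bank is therefore worth more when more of its creditors survive, and costs less when more of its debtors do.

### 4.2 The Index

**Proposition 2.** *There is a unique vector $t\in(1,\infty)^n$ such that, for every $v\ge1$, the set*
$$S(v)=\{i:t_i\ge v\}$$
*minimizes $C_v$, and every minimizer lies between $\{i:t_i>v\}$ and $S(v)$. If the data are rational and each $\rho_i$ is given by finitely many linear pieces, then $t$ can be computed in polynomial time.*

We call $t_i$ the *solvency index* of Bank $i$. It sorts banks into tiers. Let $t^1>\dots>t^m$ be its distinct values, let $S^k=S(t^k)$, and let $S^0=\emptyset$. Then
$$t^k=1+\frac{B(S^{k-1})-B(S^k)}{Y(S^k)-Y(S^{k-1})}.\tag{6}$$
A tier's index is one plus the bankruptcy costs saved per extra unit of reserves when the whole tier joins the tiers above it. The net financial centrality of Jackson and Pernoud measures the effect of changing one bank's portfolio at a given profile. The index instead evaluates groups, and refers to no profile or distribution of returns.

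### 4.3 Implementing the First Best

An *index profile* is a profile in which every bank exhausts its budget and, almost surely,
$$x_i=y_i(S(\xi))\ \text{ when }\xi>1,\qquad x_i\ge d_i\ \text{ when }\xi=1.$$
Such profiles exist under Assumption 3. They differ only in how banks spread their surplus over the cheapest states. The following is our main result.

**Proposition 3.** *Suppose that Assumptions 1–3 hold.*

*(i) In every complete market, index profiles are efficient. In every efficient profile, almost surely, Bank $i$ is solvent when $\xi<t_i$ and defaults when $\xi>t_i$.*

*(ii) In every complete market, index profiles are equilibria under the levy with rates $\tau=t$. If $\Pr(\xi=t_i)=0$ for all $i$, they are exactly the profiles that survive three rounds of deletion of strictly dominated strategies. In that case every equilibrium is efficient.*

*(iii) For any rates $\tau\ne t$, there is a two-state complete market in which no equilibrium is efficient.*

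Part (i) says that efficient defaults are nested: when a bank fails, so does every bank with a lower index. In a complete market, then, simultaneous failures are not evidence of inefficiency.

To see why part (ii) holds, consider one state. A bank can cover its need at a cost of $\xi s_i$, or leave it uncovered and pay $t_is_i$. The other banks affect the size of the need, but not which option is cheaper. This removes the coordination problem. Each bank first abandons the states in which funds cost more than its index. Knowing that the others do so, it provides for their defaults in the remaining states. Knowing that the others provide in the same way, it holds nothing extra.

Three comments are in order. First, the regulator must observe portfolios to assess expected shortfalls, but never has to revise the rates when asset prices change. Second, shareholders are willing to participate, since their equilibrium payoff is $W_i-\mathbb E[\min\{\xi,t_i\}s_i]\ge0$. Third, part (i) and the first sentence of part (ii) use Assumption 3 only to ensure that index profiles are affordable. They hold whenever $\mathbb E[\xi\,y_i(S(\xi))]\le W_i$ for all $i$.

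### 4.4 How the Network Shapes the Rates

An isolated bank has index $1+\chi_i/d_i$. The network pulls these stand-alone values together.

**Proposition 4.**

*(i) For every $i$, $\ \min_j\chi_j/d_j\le t_i-1\le\max_j\chi_j/d_j$.*

*For the remaining parts, suppose that costs are fixed and there is no recovery.*

*(ii) All banks have the same index if and only if, for every $S\subseteq N$,*
$$\sum_{i\in S,\,j\in N\setminus S}D_{ij}\ \ge\ \frac{\chi(S)}{\chi(N)}\,d(N)-d(S).$$
*The common index is then $1+\chi(N)/d(N)$.*

*(iii) Let $D'$ have the same net debts as $D$, with $D'_{ij}\ge D_{ij}$ for all $i,j\in N$, and let $t'$ be its index. For every convex function $\varphi$,*
$$\sum_i\chi_i\,\varphi\Big(\frac1{t'_i-1}\Big)\le\sum_i\chi_i\,\varphi\Big(\frac1{t_i-1}\Big).$$
*In particular, the highest index weakly falls and the lowest weakly rises.*

By part (i), the hub of a star has the same index as its spokes whenever all have the same ratio $\chi_i/d_i$. By part (ii), on any connected network of reciprocal debts, a uniform rate is exactly optimal once those debts are large enough. The reason is that different rates create states in which a bank survives while its debtor fails, and reserves against those states are costly when exposures are large.

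### 4.5 Regulation versus Bailouts

Now let the regulator inject public funds $g_i\ge0$ after the state is realized, at a social cost of $\lambda>1$ per unit. Welfare becomes
$$\mathbb E\Big[\sum_ix_i-b(x+g)-(\lambda-1)\sum_ig_i\Big].$$
A *guarantee* commits the regulator to cover a bank's shortfall. Needs are then computed with guaranteed banks paying in full.

**Proposition 5.** *Suppose that Assumptions 1–3 hold. Let the regulator commit to guarantee the banks in $S(\lambda)$, to rescue no others, and to levy the rates $\tau_i=\min\{t_i,\lambda\}$. In a complete market with $\Pr(\xi=\tau_i)=0$ for all $i$, an equilibrium exists, and every equilibrium maximizes welfare over all portfolios and injection plans.*

A bank's treatment in a state depends on which of three numbers is smallest:

- if it is $\xi$, the bank survives on its own reserves;
- if it is $\lambda$, the bank is bailed out;
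- if it is $t_i$, the bank fails.

Jackson and Pernoud (2025, Figure 1) obtain three such regions for one bank with the rest held fixed. Here the rule is optimal for all banks at once.

## 5 Reserve Requirements When Markets Are Missing

### 5.1 When Banks Choose Their Correlation

We now drop complete markets and the levy. Bank $i$ puts $k_i\in[0,w_i]$ in the safe asset and the rest in one risky asset. That asset pays $R$ on an event $E_i$ and zero otherwise, so
$$x_i=k_i+(w_i-k_i)R\,\mathbf 1_{E_i}.$$
The bank picks $E_i$ from a menu of events, each of probability $\theta\in(0,1)$, where $\theta R>1$. At least one event $E$ is on every bank's menu. The regulator sets requirements $r_i\in[0,w_i]$, and each bank maximizes expected equity subject to $k_i\ge r_i$.

Define
$$v^*=1+\frac{\theta R-1}{1-\theta},\qquad r^*=y(S(v^*)).$$
The policy $r^*$ regulates exactly the banks whose index is at least $v^*$. Each holds enough to survive the joint failure of all unregulated banks.

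**Proposition 6.**

*(i) Suppose that $w_i\ge\max\{d_i,r_i^*\}$ for all $i$. For any requirements $r$, it is an equilibrium for every bank to choose $k_i=r_i$ and $E_i=E$. Welfare in this perfectly correlated equilibrium is maximized by $r^*$.*

*(ii) Suppose that Assumption 3 holds and costs are fixed. Then all equilibria under $r^*$ give the same welfare, and $r^*$ maximizes welfare in the worst equilibrium.*

Part (i) allows $w_iR<D_i^L$, the case studied in the core-periphery analysis of Jackson and Pernoud. Combining it with Proposition 4(i) gives the following.

**Corollary 1.** *Let $w_i=1$, $d_i=D_0\le1$ and $\chi_i=\chi$ for all $i$, on any network, and let banks play the perfectly correlated equilibrium. It is optimal to require reserves of $D_0$ from every bank if $\theta\le(\chi+D_0)/(\chi+RD_0)$, and from no bank otherwise.*

This is the symmetric rule that Jackson and Pernoud derive for low correlation. The gains from asymmetric regulation that they find, in cliques and in tiered cores, thus require that banks' returns be imperfectly correlated.

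### 5.2 When They Cannot

**Proposition 7.** *Suppose instead that the events $E_i$ are exogenous and independent. Computing optimal reserve requirements is NP-hard. This is so even under Assumptions 1–3, with a common fixed cost, no recovery, and an acyclic network.*

With independent returns, a bank holds reserves against only some of its debtors failing. Protecting one debtor then frees those reserves to absorb the failure of another, so that regulating the two can become substitutes.

## 6 Discussion

### 6.1 The Role of the Assumptions

Neither Assumption 1 nor Assumption 2 can simply be dropped. In each example below, Bank 1 should survive at a high price and fail at a lower one, so no index exists.

**Example 2 (a net creditor).** Banks 1 and 2 each owe $4$ to Bank 3. Banks 2 and 3 each owe $4$ to outsiders. There is no recovery, and the fixed costs are $(4,12,100)$. Either debtor's payment keeps Bank 3 solvent, as in the vertex cover construction of Egressy and Wattenhofer (2021).

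At the prices considered, Bank 3 should always survive. The losses from also protecting neither debtor, Bank 1, Bank 2, or both are $(28,24,28,36)$ at $v=4$. They are $(22,18,16,18)$ at $v=2.5$.

**Example 3 (mixed costs with partial recovery).** Let $\beta_i(z)=\chi_i+z/2$ and $\rho_i(z)=(z/2-\chi_i)^+$, with $\chi=(20,35,4,4)$. Banks 1 and 2 each owe $8$ to Bank 3, and Bank 2 owes $8$ to outsiders. Bank 3 owes $200$ to Bank 4, which owes $400$ to outsiders.

Lemma 2 still applies, since its proof uses only the monotonicity of $\beta_i$. The sets $\emptyset$, $\{1\}$, $\{2\}$ and $\{1,2\}$ cost
$$63,\qquad 8(v-1)+47,\qquad 16(v-1)+32,\qquad 24(v-1)+18.$$
Every other set costs at least $184(v-1)$. The unique minimizer is $\{1\}$ at $v=2.9$ and $\{2\}$ at $v=2.8$.

### 6.2 Concluding Remarks

Under our assumptions, one number per bank determines the order in which banks should fail, what they should pay for their risk, and which of them should be guaranteed or made to hold reserves.

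We have taken the debts as given and selected the best clearing vector. Banks might rewire the network in response to the levy, and a regulator who fears self-fulfilling freezes faces the further problem studied by Jackson and Pernoud (2024). We have not addressed either issue. Nor have we covered economies in which some risks are chosen and others are idiosyncratic and uninsurable. Proposition 7 shows that exact solutions there are hard in general, and it remains open how well the index approximates them.

## Appendix A: Proofs

**Preliminaries.** Payment vectors lie in $\prod_i[0,D_i^L]$. Let $\Phi^{x,G}(p)$ be the right side of (1), with the coordinates in $G$ set to $D_i^L$. Since $\rho_i(z)\le z$, this map is nondecreasing in $p$, $x$ and $G$. By Tarski's theorem, its greatest fixed point $p(x;G)$ exists and is the greatest $p$ with $p\le\Phi^{x,G}(p)$. Hence $p(x;G)$ is nondecreasing in $x$ and $G$. The set $\{(x,p):p\le\Phi^{x,G}(p)\}$ is closed, so $p(x;G)$ is upper semicontinuous in $x$, and therefore measurable.

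Let $\Psi_S(p)$ be the right side of (4). It is nondecreasing in $p$ and $S$. In the norm $\max_i|p_i|/D_i^L$ it is a contraction, with modulus at most $\max_iD_i^A/D_i^L<1$. So $p^S$ is unique, and iterating $\Psi_S$ gives
$$p\ge\Psi_S(p)\ \Rightarrow\ p\ge p^S,\qquad\quad p\le\Psi_S(p)\ \Rightarrow\ p\le p^S.\tag{7}$$
In particular, $p^S$ and $z^S$ are nondecreasing in $S$. Also $p^\emptyset=0$.

Let $h_i(S)=z_i^S-\rho_i(z_i^S)$ for $i\notin S$, let $h_i(S)=0$ for $i\in S$, and let $H=\sum_ih_i$. Let $O(S)=\sum_jp_j^SD_{0j}/D_j^L$ be the total paid to outsiders, which is nondecreasing in $S$. For each bank,
$$p_i^S=z_i^S+y_i(S)-h_i(S).\tag{8}$$
Summing (8) over banks gives the first identity below, and Assumption 2 gives the second:
$$Y(S)=O(S)+H(S),\qquad B(S)=\chi(N\setminus S)+\gamma H(S).\tag{9}$$

**Proof of Lemma 1:** Let $\hat p=p(x;\{i\})$, so that $p(x)\le\hat p$. If $x_i<s_i$, then $x_i+(\Pi p(x))_i<D_i^L$. The bank defaults and has no equity. If $x_i\ge s_i$, then $\hat p$ solves (1), so $p(x)=\hat p$. The bank is solvent, with equity $x_i-s_i$. ∎

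**Proof of Lemma 2:** (a) Let $p=p(x)$ and $z=x+\Pi p$. Since $x\ge0$, we have $p\ge\Psi_S(p)$. By (7), $p\ge p^S$, and so $z\ge z^S$. Since each $\beta_i$ is nondecreasing, $b(x)\ge B(S)$. Next,
$$\sum_ix_i=\sum_i(z_i-p_i)+\sum_jp_jD_{0j}/D_j^L .$$
The second sum is at least $O(S)$. In the first, each solvent bank contributes at least zero. Each defaulting bank contributes at least $h_i(S)$, because $z-\rho_i(z)$ is nondecreasing. The claim follows from (9).

(b) A bank $j\notin S$ has assets of at most $D_j^A<D_j^L$, so it defaults. Thus $p=p(x;G)$ satisfies $p\le\Psi_S(p)$, and $p\le p^S$ by (7). Under the additional condition, $p^S$ is a fixed point of $\Phi^{x,G}$, which gives the reverse inequality. ∎

**Proof of Proposition 1:** Fix $S$ and $T$, and write $U=S\cup T$ and $I=S\cap T$. For a set function $f$, let $\Delta f=f(U)+f(I)-f(S)-f(T)$. Put
$$\delta_i=p_i^U+p_i^I-p_i^S-p_i^T,\qquad \zeta_i=z_i^U+z_i^I-z_i^S-z_i^T,$$
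so that $\zeta=\Pi\delta$. Write $u^-=\max\{-u,0\}$.

*Claim.* For every bank $i$,
$$\Delta y_i\le\zeta_i^--\delta_i^-.\tag{10}$$

There are three cases.

*Case 1: $i\in I$.* Then $\delta_i=0$ and $\Delta y_i=-\zeta_i\le\zeta_i^-$.

*Case 2: $i\notin U$.* Then $\Delta y_i=0$. Let $\bar z=z_i^S+z_i^T-z_i^I$. Since $z_i^I\le\min\{z_i^S,z_i^T\}$, convexity gives
$$\rho_i(\bar z)+\rho_i(z_i^I)\ge\rho_i(z_i^S)+\rho_i(z_i^T).$$
Since $z_i^U=\bar z+\zeta_i$ and $\rho_i$ is nondecreasing and 1-Lipschitz, $\rho_i(z_i^U)\ge\rho_i(\bar z)-\zeta_i^-$. Hence $\delta_i\ge-\zeta_i^-$, and so $\delta_i^-\le\zeta_i^-$.

*Case 3: $i\in S\setminus T$,* the case $i\in T\setminus S$ being symmetric. Let $\alpha=z_i^U-z_i^S\ge0$ and $\eta=z_i^T-z_i^I\ge0$. Then $\zeta_i=\alpha-\eta$ and $\Delta y_i=-\alpha$. Also $\delta_i=\rho_i(z_i^I)-\rho_i(z_i^T)\ge-\eta$. Therefore
$$\delta_i^-\le\eta=\alpha-\zeta_i\le\alpha+\zeta_i^-,$$
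which is (10). This proves the claim.

By (8), $\Delta h_i=\Delta y_i+\zeta_i-\delta_i$. So (10) also gives
$$\Delta h_i\le\zeta_i^+-\delta_i^+.\tag{11}$$
The matrix $\Pi$ is nonnegative and its columns sum to at most one. Hence $\sum_i\zeta_i^-\le\sum_i\delta_i^-$ and $\sum_i\zeta_i^+\le\sum_i\delta_i^+$. Summing (10) and (11) over banks yields $\Delta Y\le0$ and $\Delta H\le0$. By (9), $\Delta B=\gamma\Delta H\le0$. ∎

**Proof of Proposition 2:** Let $K(S)=\chi(S)+\gamma O(S)$, which is strictly increasing in $S$. For $v>1$, put $\mu(v)=1/(v-1+\gamma)$ and $F_v=Y-\mu(v)K$. By (9),
$$C_v=\chi(N)+F_v/\mu(v).$$
So $F_v$ is submodular and has the same minimizers as $C_v$.

Let $1<v<v'$, let $S$ minimize $F_v$, and let $T$ minimize $F_{v'}$. Then
$$\begin{aligned}0&\le F_v(S\cup T)-F_v(S)\le F_v(T)-F_v(S\cap T)\\&=\big[F_{v'}(T)-F_{v'}(S\cap T)\big]-\big(\mu(v)-\mu(v')\big)\big[K(T)-K(S\cap T)\big].\end{aligned}$$
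The first bracket is at most zero, and $\mu(v)>\mu(v')$. So $K(T)\le K(S\cap T)$, which forces $T\subseteq S$.

We have $C_v(N)=(v-1)d(N)$, while every other set costs at least $\min_i\chi_i$. So $N$ is the unique minimizer at and near $v=1$. Similarly, $C_v(\emptyset)=\chi(N)$, while every other set costs at least $(v-1)\min_id_i$. So $\emptyset$ is the unique minimizer for large $v$. Define
$$t_i=\sup\{v:\ i\text{ belongs to some minimizer of }C_v\}\in(1,\infty).$$
By the nesting just proved, $i$ belongs to every minimizer when $v<t_i$. It belongs to none when $v>t_i$. For $v>1$, the set $S(v)$ is thus the unique minimizer at prices slightly below $v$, and by continuity it is a minimizer at $v$. The stated properties clearly determine $t$.

By continuity, both $S^{k-1}$ and $S^k$ are minimizers at $t^k$. Equality of their $F_{t^k}$ values shows that $Y(S^k)>Y(S^{k-1})$. Equality of their $C_{t^k}$ values then gives (6).

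We turn to computation. By (7), $p^S$ minimizes $\sum_ip_i$ subject to $p\ge\Psi_S(p)$. This is a linear program, because each $\rho_i$ is a maximum of affine functions. So $C_v(S)$ can be evaluated in polynomial time. A submodular function can be minimized in polynomial time given such an evaluation routine (Schrijver 2000).

Take sets $T\subsetneq S$, each a minimizer at some price, starting with $\emptyset$ and $N$. The difference $F_v(S)-F_v(T)$ is strictly increasing in $v$. It therefore vanishes at a unique $v$, which lies between those two prices and solves the linear equation $C_v(S)=C_v(T)$. Minimize $C_v$ at this price.

- If $S$ and $T$ are minimizers, then $t_i=v$ for all $i\in S\setminus T$.
- Otherwise $v$ lies strictly between the two prices, and by nesting the new minimizer $Q$ satisfies $T\subsetneq Q\subsetneq S$. Repeat with the pairs $(T,Q)$ and $(Q,S)$.

At most $2n-1$ minimizations are needed. ∎

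To study the levy, rewrite the payoff (3) as $\mathbb E[\xi x_i]+\mathbb E[f_i(x_i)]$, where in each state
$$f_i(u)=(u-s_i)^+-\tau_i(s_i-u)^+-\xi u .$$
The function $f_i$ has slope $\tau_i-\xi$ below $s_i$ and slope $1-\xi$ above $s_i$.

**Lemma 3.** *Suppose that Assumption 3 holds, $\tau_i>1$, and $\Pr(\xi=\tau_i)=0$. Let $\mathcal X$ be a set of profiles of the other banks. Let $\underline s\le\overline s$ be random variables with values in $[0,D_i^L]$ such that, for every profile in $\mathcal X$, $\underline s\le s_i\le\overline s$ almost surely on $\{\xi<\tau_i\}$. Then a portfolio $x_i$ is strictly dominated against $\mathcal X$ unless it exhausts the budget and, almost surely,*
$$x_i=0\text{ on }\{\xi>\tau_i\},\qquad x_i\ge\underline s\text{ on }\{\xi<\tau_i\},\qquad x_i\le\overline s\text{ on }\{1<\xi<\tau_i\}.$$

*Proof.* Define $x_i'$ as follows. On $\{\xi\ge\tau_i\}$ it is zero. On $\{1<\xi<\tau_i\}$ it is the point of $[\underline s,\overline s]$ closest to $x_i$. On $\{\xi=1\}$ it is the constant $c$ that exhausts the budget. Since $x_i'\le D_i^L$ on $\{\xi>1\}$ and $W_i\ge D_i^L\,\mathbb E[\xi]$, we have $c\ge D_i^L$.

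Fix a profile in $\mathcal X$.

- When $\xi>\tau_i$, $f_i$ is strictly decreasing.
- When $1<\xi<\tau_i$, it rises strictly up to $s_i$ and falls strictly afterwards.
- When $\xi=1$, it rises strictly up to $s_i$ and is then constant.

Thus $f_i(x_i')\ge f_i(x_i)$ almost surely, strictly wherever one of the displayed conditions fails. Also $\mathbb E[\xi x_i']\ge\mathbb E[\xi x_i]$, strictly if $x_i$ does not exhaust the budget. ∎

**Proof of Proposition 3:** (i) By (2) and Lemma 2(a), welfare is at most $\sum_iW_i-\mathbb E[\ell(\xi)]$. An index profile attains this bound. When $\xi>1$, its loss is $C_\xi(S(\xi))=\ell(\xi)$, by Lemma 2(b) and Proposition 2. When $\xi=1$, all banks are solvent and its loss is zero.

Every efficient profile must therefore attain the bound. By Lemma 2(a), its solvent set almost surely minimizes $C_\xi$. Proposition 2 then gives the pattern of defaults.

(ii) Take an index profile. On $\{\xi\le t_i\}$, Lemma 2(b) with $S=S(\xi)$ and $G=\{i\}$ gives $s_i=y_i(S(\xi))$. So $x_i=s_i$ when $1<\xi\le t_i$, $x_i\ge s_i$ when $\xi=1$, and $x_i=0$ when $\xi>t_i$. In each case $x_i$ maximizes $f_i$. Since $x_i$ also exhausts the budget, it is a best response. Index profiles are thus equilibria, and so are never deleted.

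Now suppose that there are no ties. We apply Lemma 3 three times.

*Round 1.* Take $\underline s=0$ and $\overline s=D_i^L$. Every surviving $x_i$ exhausts the budget and vanishes on $\{\xi>t_i\}$.

*Round 2.* Almost surely, all banks outside $S(\xi)$ now hold nothing. By Lemma 2(b), $s_i\ge y_i(S(\xi))$ on $\{\xi<t_i\}$. Take $\underline s=y_i(S(\xi))$ and $\overline s=D_i^L$. Every surviving $x_i$ is at least $y_i(S(\xi))$ on $\{\xi<t_i\}$.

*Round 3.* Almost surely, each $j\in S(\xi)$ has $\xi<t_j$, and so holds at least $y_j(S(\xi))$. By Lemma 2(b), $s_i=y_i(S(\xi))$ on $\{\xi<t_i\}$. Take $\underline s=\overline s=y_i(S(\xi))$. Since $y_i(S(1))=d_i$, only index profiles survive.

(iii) Pick $i$ with $\tau_i\neq t_i$, and let $\xi$ take the two values $1$ and $v$.

If $\tau_i<t_i$, choose $\max\{1,\tau_i\}<v<t_i$. By part (i), in any efficient profile $x_i\ge s_i>0$ in both states. Let Bank $i$ move all its funds to the state $\xi=1$. This leaves $f_i$ unchanged in that state. It strictly raises $f_i$ in the other state, where $f_i$ is strictly decreasing.

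If $\tau_i>t_i$, choose $t_i<v<\tau_i$. In any efficient profile, $x_i<s_i$ when $\xi=v$. Apply Lemma 3 to this single profile of the other banks, with $\underline s=\overline s=s_i$. It gives a profitable deviation. ∎

**Proof of Proposition 4:** (i) For every $S$,
$$C_v(S)\ge(v-1)d(S)+\chi(N\setminus S),$$
with equality at $\emptyset$ and $N$. If $v-1<\min_j\chi_j/d_j$, then $N$ uniquely minimizes the right side, and hence $C_v$. If $v-1>\max_j\chi_j/d_j$, the same is true of $\emptyset$.

(ii) By Proposition 2 and continuity, all indices equal $v$ if and only if both $\emptyset$ and $N$ minimize $C_v$. This means that $(v-1)d(N)=\chi(N)$ and that $C_v(S)\ge\chi(N)$ for all $S$. Substituting (5) gives the condition.

(iii) Let $u_i=1/(t_i-1)$, and let $M(\mu)=\min_S[Y(S)-\mu\chi(S)]$ for $\mu\ge0$. By Proposition 2, the minimum is attained at $\{i:u_i\le\mu\}$. Thus $M$ is continuous and piecewise linear, with $M(0)=0$ and slope $-\chi(\{i:u_i\le\mu\})$. Hence
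$$M(\mu)=-\sum_i\chi_i(\mu-u_i)^+ .$$
For large $\mu$ we also have $M(\mu)=d(N)-\mu\chi(N)$. So $\sum_i\chi_iu_i=d(N)$, and likewise for $D'$.

By (5), $Y'\ge Y$. Therefore $\sum_i\chi_i(\mu-u_i')^+\le\sum_i\chi_i(\mu-u_i)^+$ for all $\mu\geq 0$. On a finite set of points, any convex function agrees with an affine function plus a nonnegative combination of functions $u\mapsto(\mu-u)^+$. This proves the inequality. The last statement follows by taking $\varphi$ to be the distance to the interval $[\min_iu_i,\max_iu_i]$. ∎

**Proof of Proposition 5:** For any $x$ and $g$, the loss in a state is
$$(\xi-1)\sum_ix_i+(\lambda-1)\sum_ig_i+b(x+g).$$
By Lemma 2(a), it is at least $\ell(\min\{\xi,\lambda\})$. So welfare is at most $\sum_iW_i-\mathbb E[\ell(\min\{\xi,\lambda\})]$.

Let $\Gamma=S(\lambda)$. Under the guarantee, payments are $p(x;\Gamma)$ and needs are
$$s_i=D_i^L-\big(\Pi p(x;\Gamma\cup\{i\})\big)_i.$$
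Equity is still $(x_i-s_i)^+$. This is immediate for $i\in\Gamma$, and follows as in Lemma 1 for $i\notin\Gamma$. So Lemma 3 applies.

On $\{\xi<\lambda\}$ we have $\Gamma\subseteq S(\xi)$, and $\xi-\tau_j$ has the same sign as $\xi-t_j$. The three rounds in the proof of Proposition 3 therefore go through, using Lemma 2(b) with $G=\Gamma\cup\{i\}$. Surviving profiles exhaust the budgets, have the form of an index profile on $\{\xi<\lambda\}$, and vanish almost surely on $\{\xi\ge\lambda\}$. Such profiles exist by Assumption 3. They maximize each $f_i$ state by state, and so are equilibria.

On $\{\xi<\lambda\}$ there are no injections, and the loss is $\ell(\xi)$. On $\{\xi\ge\lambda\}$, payments are $p^\Gamma$ and $g=y(\Gamma)$, so the loss is $C_\lambda(\Gamma)=\ell(\lambda)$. The bound is attained. ∎

**Proof of Proposition 6:** Welfare equals $\theta R\sum_iw_i$ less the loss
$$(\theta R-1)\sum_ik_i+\mathbb E[b(x)].\tag{12}$$

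(i) Let all banks other than $i$ choose $E$. On $E$ each of them has $x_j\ge w_j\ge d_j$, so $s_i=d_i$. Off $E$, $s_i$ equals a constant $s'\ge d_i$.

Fix $k_i$, and let $\bar x=k_i+(w_i-k_i)R$. In a state with need $s$, the gain from a high return is $(\bar x-s)^+-(k_i-s)^+$, which is nonincreasing in $s$. So $E$ is optimal among events of probability $\theta$. The payoff is then
$$\theta(\bar x-d_i)+(1-\theta)(k_i-s')^+.$$
Its slope in $k_i$ is at most $1-\theta R<0$. Thus $k_i=r_i$ and $E_i=E$ is a best response.

In this equilibrium, (12) equals $(1-\theta)\big[(v^*-1)\sum_ir_i+b(r)\big]$. By Lemma 2 and Proposition 2, this is at least $(1-\theta)\ell(v^*)$, with equality at $r^*$.

(ii) Under Assumption 3, $x_i\ge w_i\ge s_i$ on $E_i$. Whatever events are chosen, the slope of Bank $i$'s payoff in $k_i$ is therefore at most $1-\theta R$. So requirements bind in every equilibrium.

Under $r^*$, we have $x\ge y(S(v^*))$ in every state. By Lemma 2(b) and monotonicity, the banks in $S(v^*)$ never default. Any other bank $j$ is solvent on $E_j$ by Assumption 3, and defaults off $E_j$ by Assumption 1. In every equilibrium, (12) thus equals
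$$(\theta R-1)Y(S(v^*))+(1-\theta)\chi(N\setminus S(v^*))=(1-\theta)\ell(v^*).$$
By part (i), any other requirements have an equilibrium with at least this loss. ∎

**Proof of Corollary 1:** By Proposition 4(i), every index equals $1+\chi/D_0$. So $S(v^*)=N$ if $(\theta R-1)D_0\le(1-\theta)\chi$, and $S(v^*)=\emptyset$ otherwise. Rearrange this inequality and apply Proposition 6(i). ∎

**Proof of Proposition 7:** Finding the size of a largest independent set is NP-hard in graphs of maximum degree three (Garey, Johnson and Stockmeyer 1976). Given such a graph, set $\theta=3/4$ and $R=5$. Every bank has $w_i=7$, fixed cost $64$, and no recovery. There are three kinds of banks.

- For each edge $e$, an *edge bank* owes $4$ to outsiders.
- For each edge $e$, an *auxiliary bank* owes $1$ to the edge bank of $e$ and $6$ to outsiders.
- For each vertex $u$, a *vertex bank* owes $1$ to each incident edge bank. Its debt to outsiders brings its total debt to $(65+4\deg u)/11\le7$.

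Assumptions 1–3 hold, and the network is acyclic. As in the proof of Proposition 6(ii), requirements bind, and a bank whose asset pays is solvent. Four times the loss (12) is
$$\sum_i\Big[11\,r_i+64\Pr(i\text{ defaults}\mid i\text{'s asset fails})\Big].$$

Vertex and auxiliary banks have no debtors. At an optimum each is therefore either *protected*, with $r_i=D_i^L$, or *unprotected*, with $r_i=0$. Unprotected banks default independently, each with probability $1/4$.

Consider an edge bank with $m$ unprotected debtors. If its own asset fails, it survives exactly when at most $r_e-1$ of them default. If $r_e<1$, its term is at least $64$. Otherwise it is best to take $r_e=1+q$ for an integer $q\ge0$, and its term is $11+c(m)$, where
$$c(m)=\min_q\big[11q+64\Pr(\mathrm{Bin}(m,1/4)>q)\big].$$
Direct calculation gives
$$c(0)=0,\quad c(1)=\min\{16,11\}=11,\quad c(2)=\min\{28,15,22\}=15,\quad c(3)=\min\{37,21,23,33\}=21.$$
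Since $11+c(m)<64$, it is optimal to have $r_e\ge1$.

Protecting an auxiliary bank costs $77$. Leaving it unprotected costs $64$ and raises its edge bank's term by at most $11$. So every auxiliary bank is unprotected at an optimum.

Let $T$ be the set of unprotected vertices, and let $e(T)$ be the number of edges inside $T$. An edge with $j$ endpoints in $T$ has $c(1+j)=11+4j+2\cdot\mathbf 1_{\{j=2\}}$. Up to a constant, the objective is therefore
$$\sum_{u\in T}\big[64-(65+4\deg u)\big]+4\sum_{u\in T}\deg u+2e(T)=-|T|+2e(T).$$
Every $T$ contains an independent set of size at least $|T|-e(T)$. So the minimum of this expression is minus the size of a largest independent set, and optimal requirements reveal that size. ∎
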